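# A Sharp Lower Bound for Analytical Pursuit-Evasion Strategies with a Running Distance Cost in Keplerian Reference Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Gong, and Shi solved the Riccati equation of the linear quadratic pursuit-evasion game for the Tschauner-Hempel equations in closed form. Their cost has no running state term. This paper shows that the omission is essential. Add a nonnegative constant multiple of the squared scaled distance to their integrand, and let the pursuer's control weight be at most the evader's. The Riccati solution can then be expressed by quadratures if and only if the added term is zero, the orbit is circular, or the two control weights are equal. In every other case, any cascade of algebraic differential equations that produces the solution contains a stage of order at least 7, and order 7 is attained.

Constant positive definite position weights, with zero or positive definite velocity weights, are also treated. For non-circular orbits and unequal control weights, the exact orders are 3, 7, and 11 for out-of-plane, in-plane, and coupled motion, under an explicit nonresonance condition. The proof shows that the differential Galois group of the state-costate system is the full symplectic group.

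## 1. Introduction

Linear quadratic (LQ) games are widely used to model spacecraft pursuit and evasion, because a differential Riccati equation (DRE) supplies feedback strategies for both players [1,2]. Near a circular orbit the DRE has constant coefficients and is solved by a matrix exponential. Near other Keplerian orbits the relative motion obeys the time-varying Tschauner-Hempel (TH) equations, whose transition matrix is known explicitly [3,4]. Sengupta and Vadali [5] obtained an analytical solution for power-limited rendezvous near an elliptic orbit. Fu, Gong, and Shi [6] solved the DRE of the game for elliptic, parabolic, and hyperbolic orbits, and reported a saving of over 99.8% in computing time.

The cost in [6] charges only the terminal state and the controls, as do the recent formulations in [7,8]. The standard LQ cost also charges the state along the trajectory. For time-varying orbital dynamics, such problems are treated numerically [9,10], or the weight is specially chosen so that the DRE becomes a Lyapunov equation [11]. This raises the question of whether the formulas of [6] extend to a running state cost, perhaps with the help of special functions.

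Differential Galois theory [12] can decide such questions. The closest earlier application is that of Orieux, Caillau, Combot, and Féjoz [13], who proved that the nonlinear minimum-time Kepler problem is not meromorphically integrable. Combot and Sanabria [14] gave an algorithm for individual symplectic equations of order four. The systems considered here have dimension up to twelve, irregular singularities, and continuous parameters. The general plan of proving irreducibility from local exponents and then eliminating subgroups follows Katz [15] and Beukers, Brownawell, and Heckman [16]. The link between the Galois group and solvability by equations of lower order is classical; see Singer [17] and Nguyen and van der Put [18]. We know of no earlier lower bound for the Riccati equation of Keplerian relative motion.

This paper makes two contributions.

1. For the game of [6] with a running distance cost, and a pursuer whose control weight is at most the evader's, we determine exactly when quadratures suffice. When they do not, the least order of differential equation needed is exactly 7. No eccentricity or terminal weight is excepted.
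2. For the more general weights of Section 2.2, we compute the Galois group outside an explicit resonant set. The entries of the Riccati matrix are then algebraically independent over everything obtainable from equations below a sharp order.

Section 2 defines the game and the order of a solution. Section 3 proves the bounds, with the local computations placed in the appendices. Section 4 applies them to the three types of orbit, and Section 5 concludes.

## 2. Problem Statement

### 2.1. Controlled TH Equations

Let $f$, $e$, and $p$ be the true anomaly, eccentricity, and semilatus rectum of the reference orbit, and let $\mu$ be the gravitational parameter. Put $\rho=1+e\cos f$ and $\beta=p^3/\mu$. Let $\xi=(x,y,z)^T$ be $\rho$ times the position of the pursuer relative to the evader in the local-vertical/local-horizontal frame. With $D$ or a prime denoting $d/df$, the equations of [6] are

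$$
L\xi=\beta\rho^{-3}(u_p-u_e),\qquad L=D^2+\Gamma D+K, \tag{1}
$$

$$
\Gamma=\begin{bmatrix}0&-2&0\\2&0&0\\0&0&0\end{bmatrix},\qquad K=\operatorname{diag}(-3/\rho,\,0,\,1).
$$

For the state $X=(\xi,\xi')$, set

$$
A=\begin{bmatrix}0&I\\-K&-\Gamma\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&I\end{bmatrix}.
$$

### 2.2. LQ Pursuit-Evasion Game with a Running Cost

The pursuer minimizes, and the evader maximizes,

$$
J=\tfrac12X(f_f)^TSX(f_f)+\tfrac12\int_{f_0}^{f_f}\left(X^TQX+r_p|u_p|^2-r_e|u_e|^2\right)df. \tag{2}
$$

Here $r_p,r_e>0$, and $S$ and $Q=\operatorname{diag}(Q_r,Q_v)$ are constant real symmetric matrices. The game of [6] has $Q=0$. We call $Q$ an *intercept weight* if $Q_r\succ0$ and $Q_v=0$, and a *rendezvous weight* if $Q_r\succ0$ and $Q_v\succ0$.

Put $\gamma=\beta^2(1/r_p-1/r_e)$. The feedback strategies are $r_pu_p=r_eu_e=-\beta\rho^{-3}[\,0\;\;I\,]PX$, where

$$
P'=-A^TP-PA-Q+\gamma\rho^{-6}PEP \tag{3}
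$$

and $P(f_f)=S$. The associated state-costate system is

$$
X'=AX-\gamma\rho^{-6}E\lambda,\qquad \lambda'=-QX-A^T\lambda. \tag{4}
$$

If $\Phi$ is its transition matrix from a point $f_1$, then

$$
P=\big(\Phi_{21}+\Phi_{22}P(f_1)\big)\big(\Phi_{11}+\Phi_{12}P(f_1)\big)^{-1}. \tag{5}
$$

If $Q_r$ and $Q_v$ both commute with $\operatorname{diag}(1,1,0)$, Eq. (4) splits into an in-plane *block* with $d=2$ position coordinates and an out-of-plane block with $d=1$. Otherwise there is one coupled block, with $d=3$. When a block is discussed, all matrices are restricted to it.

### 2.3. Order of an Analytical Solution

Let $w=\exp(if)$ and $F_0=\mathbb C(w)$. All functions are taken to be meromorphic on a small disc about a real point $f_1$ at which $\rho\ne0$ and $P$ is finite.

**Definition.** A *cascade of order $m$* is a finite chain of fields $F_0\subset F_1\subset\dots\subset F$, each closed under $D$ and of transcendence degree at most $m$ over its predecessor. The *order of $P$* is the least $m$ for which the last field of such a cascade contains all entries of $P$.

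Each stage may thus solve any algebraic differential equation of order at most $m$, linear or not, whose coefficients were obtained earlier. The number of stages is unrestricted.

Order 1 includes every expression *by quadratures*, that is, by algebraic operations, integrals, and exponentials. It also includes elliptic functions and the solution of Kepler's equation. Order 2 includes the Painlevé transcendents.

A linear system of dimension $k\ge2$ is solved by a cascade of order $k-1$. Indeed, the ratios of the components of a solution to one nonzero component satisfy a Riccati system of dimension $k-1$, and that component then satisfies a scalar linear equation. In particular, Bessel, hypergeometric, Mathieu, and Heun functions of earlier expressions require only order 1.

## 3. Lower Bound for Analytical Strategies

### 3.1. Main Results

For a given block, Table 1 defines an exponent $\nu$ and numbers $c_1,\dots,c_{4d}$. It also lists $\kappa$, which is, up to sign, the residue of $\rho^{-\nu}df$ at a complex zero of $\rho$.

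**Table 1.** Local data at the zeros of $\rho$. Eigenvalues are counted with multiplicity.

| Weight | $\nu$ | $c_1,\dots,c_{4d}$ | $\kappa$ for $e\ne1$ | $\kappa$ for $e=1$ |
|---|---|---|---|---|
| Intercept | $3/2$ | roots of $c^4=-\gamma q$, $q\in\operatorname{spec}Q_r$ | $0$ | $2^{-3/2}$ |
| Rendezvous | $3$ | roots of $c^2=\gamma q$, $q\in\operatorname{spec}Q_v$, and $2d$ zeros | $\dfrac{e^2+2}{2(e^2-1)^{5/2}}$ | $0$ |

The block is *resonant* if $\kappa\sum_jm_jc_j\in\frac12\mathbb Z\setminus\{0\}$ for some $m_j\in\{-1,0,1\}$.

**Theorem 1.** *Let $e>0$ and $\gamma\ne0$, and let $Q$ be an intercept or rendezvous weight. Consider a block for which one of the following holds:*

*(i) the block is not resonant;*

*(ii) $e=1$, $\gamma>0$, $Q_v=0$, and $Q_r$ is scalar on the block.*

*Then the differential Galois group of this block of Eq. (4) over $F_0$ is $\mathrm{Sp}_{4d}(\mathbb C)$.*

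**Theorem 2.** *Under the same hypotheses, every symmetric solution $P$ of the DRE of the block has order exactly $4d-1$. Its $d(2d+1)$ upper triangular entries are algebraically independent over the last field of every cascade of order at most $4d-2$.*

These hypotheses are in force through Section 3.4.

### 3.2. Singular Points of the State-Costate System

Write $\lambda=(\lambda_r,\lambda_v)$ and $\eta=-\gamma\lambda_v$. Eliminating $\lambda_r$ from Eq. (4) gives

$$
L\xi=\rho^{-6}\eta,\qquad L\eta=-\gamma\mathcal Q\xi,\qquad \mathcal Q=Q_r-Q_vD^2. \tag{6}
$$

We identify a solution with its component $\xi$. The solution space $V$ is then the $4d$-dimensional kernel of the monic fourth-order operator $\mathcal L=\rho^{-6}(L\rho^6L+\gamma\mathcal Q)$.

The form $\Omega(\varphi,\psi)=\varphi^T\psi'-\varphi'^T\psi+\varphi^T\Gamma\psi$ satisfies $\Omega(\varphi,\psi)'=\varphi^TL\psi-(L\varphi)^T\psi$. The constant symplectic form $\omega=\gamma(X^T\tilde\lambda-\lambda^T\tilde X)$ on $V$ is

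$$
\omega(\xi,\tilde\xi)=\Omega(\xi,\tilde\eta)+\Omega(\eta,\tilde\xi)-\gamma\big(\xi^TQ_v\tilde\xi'-\xi'^TQ_v\tilde\xi\big). \tag{7}
$$

Let $G\subset\mathrm{Sp}(V)$ be the Galois group, $G^0$ its identity component, and $\mathfrak g$ its Lie algebra. The equations are real, so complex conjugation of solutions normalizes $G$, $G^0$, and the unipotent radical of $G$. We use four standard facts [12].

- **(G1)** The fixed field of a Galois group is the base field. The dimension of the group is the transcendence degree of the field generated by the solutions.
- **(G2)** The $G$-invariant subspaces of $V$ and $\operatorname{End}V$ are solution spaces of subsystems over $F_0$.
- **(G3)** At any point, the formal solutions generate a differential field that is $F_0$-isomorphic to the one generated by the actual solutions. The formal monodromy and the exponential torus lie in $G$.
- **(G4)** If all singularities of a system over $F_0$ are regular, its monodromy group is Zariski dense in its Galois group.

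The singular points on the $w$-sphere are $0$, $\infty$, and the zeros of $\rho$. There are two simple zeros if $e\neq1$, and one double zero if $e=1$. We fix an identification as in (G3) at each singular point.

Every $T\in\operatorname{End}V$ corresponds to a unique tensor $\sum_m\xi_m\otimes\tilde\xi_m$ through $T\zeta=\sum_m\omega(\zeta,\tilde\xi_m)\xi_m$. Define

$$
\Pi_T^{ab}=\sum_m\xi_m^{(a)}\big(\tilde\xi_m^{(b)}\big)^T,\qquad \chi_T=\operatorname{tr}\Pi_T^{00}.
$$

An element $g\in G$ sends $\Pi^{ab}_T$ to $\Pi^{ab}_{gTg^{-1}}$.

On $\mathbb C((w))[\log w]$, let the valuation $\operatorname{val}_0$ be the least power of $w$ that occurs, and let $N=\partial/\partial\log w$. Put

$$
\mathbf e_{\pm1}=(1,\mp i,0)^T/\sqrt2,\qquad \mathbf e_0=(0,0,1)^T.
$$

We use indices $j=(\alpha,\varepsilon)$, where $\mathbf e_\alpha$ belongs to the block and $\varepsilon=\pm1$, and set $n_j=\varepsilon-\alpha$.

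**Lemma 1.** *At $w=0$ the solutions have entries in $\mathbb C((w))[\log w]$, and the following hold.*

*(a) $N\in\mathfrak g$, and $V_h:=\ker N$ equals $\operatorname{im}N$. There is a basis $\{l_j,h_j\}$ of $V$ with leading terms $\mathbf e_\alpha w^{n_j}$ and $\mathbf e_\alpha w^{n_j+6}$, and the $h_j$ span $V_h$.*

*(b) If $\xi\notin V_h$, then $\operatorname{val}_0N\xi=\operatorname{val}_0\xi+6$.*

*(c) The ratio of the $\mathbf e_{-1}$ component to the $\mathbf e_1$ component is $-w/e+O(w^2)$ for a solution of valuation $-2$. It is $-9w/(5e)+O(w^2)$ for a solution of valuation $4$.*

*(d) $\operatorname{val}_0\chi_N=12$.*

The proof is in Appendix A. By complex conjugation, the lemma also holds at $\infty$, with $w$ replaced by $1/w$ and with $\mathbf e_{\pm1}$ interchanged. There we write $\operatorname{val}_\infty$ and $N_\infty$.

By (a), $V_h$ is Lagrangian. Hence the tensor of a map preserving $V_h$ has no terms $l_j\otimes l_k$. Since $\mathbf e_1^T\mathbf e_1=0$, it follows that

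$$
\operatorname{val}_0\chi_T\ge-3\ \text{ for all }T,\qquad \operatorname{val}_0\chi_T\ge3\ \text{ if }TV_h\subset V_h. \tag{8}
$$

**Lemma 2.** *Let $\rho(f_*)=0$, $s=f-f_*$, and $\Theta=\int\rho^{-\nu}df$. There is a basis of formal solutions with*

$$
\xi_j^{(a)}\in\exp(c_j\Theta)\,\rho^{-p_a}\,\mathbb C[[s^{1/2}]]^d\qquad(a=0,1,2).
$$

*Here $(p_0,p_1,p_2)$ is $(\frac34,\frac94,\frac{15}4)$ for an intercept weight and $(0,\frac32,\frac92)$ for a rendezvous weight. The map $C:\xi_j\mapsto c_j\xi_j$ lies in $\mathfrak g$.*

The proof is in Appendix B. For both kinds of weight, $[C,T]=cT$ therefore implies

$$
\Pi_T^{ab}=\exp(c\Theta)\,O\big(\rho^{-3(a+b+1)/2}\big)\qquad(a+b\le2). \tag{9}
$$

**Lemma 3.** *Let $\phi$ be a polynomial in components of solutions and their derivatives, and suppose that $G^0$ fixes $\phi$. Suppose that every $G$-conjugate of $\phi$ is $O(\rho^{-m})$ at the zeros of $\rho$ and satisfies $\operatorname{val}_0+\operatorname{val}_\infty\ge2m$, with strict inequality for at least one conjugate. Then $\phi=0$.*

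*Proof.* The product of the conjugates over $G/G^0$ is rational in $w$ by (G1), and it is holomorphic at ordinary points. Since $\rho$ has two zeros counted with multiplicity, the product would have more zeros than poles if it were nonzero. ∎

### 3.3. Proof of Theorem 1

#### 3.3.1. The Group Is Reductive

Suppose that the unipotent radical of $G$ is nontrivial, and let $V_1\neq V$ be its fixed space. The radical preserves $V_1^\perp\ne0$, so it fixes a nonzero vector there. Thus $W=V_1\cap V_1^\perp$ is nonzero, isotropic, $G$-invariant, and stable under complex conjugation. Let $k=\dim W\le6$. Let $\mathsf X$ and $\Lambda$ be the $2d\times k$ state and costate matrices of a real basis of $W$.

We first show that $\mathsf X$ has generic rank $k$. Suppose that $\mathsf Xa=0$ on an interval, with $a(f)$ real analytic. Differentiation gives $\mathsf Xa'=\gamma\rho^{-6}E\Lambda a$. Isotropy means $\Lambda^T\mathsf X=\mathsf X^T\Lambda$, so multiplication by $(\Lambda a)^T$ gives $|E\Lambda a|^2=0$. Hence $\mathsf Xa'=0$, and the same argument gives $E\Lambda a'=0$. Therefore $E\Lambda'a=0$. By Eq. (4), the remaining half of $\Lambda a$ vanishes as well, and so $a=0$.

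Let $k_0$ be the generic rank of the position rows of $\mathsf X$. All rows are spanned by $k_0$ position rows and their derivatives, so $k\le2k_0$. Choose a nonzero $k\times k$ minor $\Delta$ with $k_0$ position rows and $k-k_0$ velocity rows. At a zero of $\rho$, Lemma 2 gives

$$
\Delta=\exp\big(\operatorname{tr}(C|_W)\Theta\big)\,O(\rho^{-m}),\qquad m=\tfrac34k_0+\tfrac94(k-k_0)\le\tfrac32k. \tag{10}
$$

We claim that $\operatorname{val}_0\Delta>m$. Choose a basis of $W$ adapted to the valuation. Its valuations form a sublist of

$$
-2,-1,0,0,1,2;\quad 4,5,6,6,7,8.
$$

At least $k/2$ of them come from the second group, because $NW\subset W$ and $N^2=0$. Their sum is a lower bound for $\operatorname{val}_0\Delta$. For $k=1,\dots,6$ this sum is at least $4,2,7,6,12,12$, respectively. By Lemma 1(b), it exceeds $3k/2$ except in two cases.

- The valuations are $-2,4$. By Lemma 1(c) the two position vectors are not parallel. So $k_0=2$ and $m=\frac32<2$.
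- The valuations are $-2,-1,4,5$. Divide the solutions of valuations $-2$, $4$, and $-1$ by their dominant components. In the basis $\mathbf e_1,\mathbf e_{-1},\mathbf e_0$, their determinant is $-4w/(5e)+O(w^2)$. So $k_0=3$ and $m=\frac92<6$.

This proves the claim, and likewise $\operatorname{val}_\infty\Delta>m$.

The group $G$ multiplies $\Delta$ by constants, so $d\log\Delta$ is a rational differential. Since $N$ and $N_\infty$ have trace zero on $W$, no logarithm occurs in $\Delta$ at $0$ or $\infty$. The residues there are thus integers greater than $m$. At ordinary points they are nonnegative integers. By Eq. (10), the residues at the zeros of $\rho$ add up to $\sigma+\tau$, where $\tau\ge-2m$ and

$$
\sigma=\sum_{f_*}\operatorname{tr}(C|_W)\operatorname{Res}_{f_*}\rho^{-\nu}df.
$$

The residue theorem forces $\sigma<0$. In particular $\kappa\ne0$, and Lemma 2 then gives $\tau\in\frac12\mathbb Z$. Hence $\sigma\in\frac12\mathbb Z\setminus\{0\}$. When $\rho$ has two distinct zeros, the two residues of $\rho^{-\nu}df$ are opposite. So in all cases $\sigma=\kappa\sum m_jc_j$ with $m_j\in\{-1,0,1\}$, which contradicts hypothesis (i).

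Under hypothesis (ii), take $f_*=\pi$ and the branch $\rho^{-3/2}=2^{-3/2}\csc^3(s/2)$. Then

$$
\Theta=-\sqrt2\,s^{-2}+2^{-3/2}\log s+\cdots.
$$

All $c_j$ have real parts of the same nonzero modulus. Thus $\sigma<0$ implies that more than $k/2$ eigenvalues of $C|_W$ have negative real part.

On the ray $f=\pi+it$, $t>0$, the corresponding formal solutions decay exponentially as $t\to0$. In a sufficiently narrow sector, formal solutions are asymptotic expansions of actual ones [19]. Apply this to the subsystem $W$, using (G2). It gives a subspace of dimension greater than $k/2$ whose elements decay, with their derivatives, faster than every power of $t$.

As $t\to\infty$ the ray tends to $w=0$, where $\dim(W\cap V_h)\ge k/2$. Some nonzero solution therefore lies in both subspaces. Appendix C shows that this is impossible. Hence $G$ is reductive.

#### 3.3.2. The Identity Component Is Irreducible

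Let $\mathcal A$ be the commutant of $G^0$ in $\operatorname{End}V$. It is stable under conjugation by $G$. Since $G^0$ is reductive, it suffices to show that $\mathcal A$ consists of scalars.

Each $T\in\mathcal A$ commutes with $N$, $N_\infty$, and $C$. The entries of $\Pi_T^{00}$ therefore have valuation at least 2 at both $0$ and $\infty$, and they are $O(\rho^{-3/2})$. Lemma 3 gives $\Pi_T^{00}=0$.

Write the tensor of $T$ in the basis of Lemma 1, and expand matrices in the basis $\mathbf e_\alpha\mathbf e_{\alpha'}^T$. The only possible terms of valuation 2 are $t_1\,l\otimes h+t_2\,h\otimes l$, where $l$ and $h$ have valuations $-2$ and $4$. Terms of valuation 3 have leading coefficient $\mathbf e_1\mathbf e_0^T$ or $\mathbf e_0\mathbf e_1^T$.

The $w^2$ coefficient of the $(1,1)$ entry of $\Pi^{00}_T$ and the $w^3$ coefficient of its $(1,-1)$ entry give

$$
t_1+t_2=0,\qquad \tfrac95t_1+t_2=0.
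$$

So $t_1=t_2=0$. Every entry of $\Pi_T^{01}$ now has $\operatorname{val}_0\ge4$, except that the $(1,0)$ and $(0,1)$ entries may have valuation 3. At $\infty$ the exceptional entries are $(-1,0)$ and $(0,-1)$. Each entry thus has $\operatorname{val}_0+\operatorname{val}_\infty\ge7$ and is $O(\rho^{-3})$. Lemma 3 gives $\Pi_T^{01}=0$.

Only the first term of Eq. (7) now contributes to $T$. Hence

$$
T\zeta=T_1\zeta'+T_0\zeta,\qquad T_1=-\rho^6\Pi_T^{02}=\rho^6\Pi_T^{11},
$$

with a matrix function $T_0$. The element $T^2\in\mathcal A$ is also given by an operator of order at most one. Since $\zeta,\zeta',\zeta'',\zeta'''$ can be prescribed freely at a point, $T_1^2=0$.

The space $\mathcal A$ is spanned by real tensors that are symmetric or antisymmetric. For these, $T_1$ is a real symmetric or antisymmetric matrix at real $f$, so $T_1^2=0$ forces $T_1=0$. Thus every $T\in\mathcal A$ is multiplication by $T_0(f)$. The operator $[\mathcal L,T_0]$ has order at most three and annihilates $V$, so it is zero.

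Pass to inertial axes with $R=\exp(f\Gamma/2)$. Then

$$
RLR^{-1}=D^2+I-3\rho^{-1}\mathbf n\mathbf n^T,\qquad \mathbf n=(\cos f,\sin f,0)^T.
$$

In $R\mathcal LR^{-1}$, the coefficient of $D^3$ is scalar. The coefficient of $D^2$ is a scalar minus $6\rho^{-1}\mathbf n\mathbf n^T+\gamma\rho^{-6}RQ_vR^{-1}$. The $D^3$ term of the commutator shows that $\hat T=RT_0R^{-1}$ is constant. The $D^2$ term then gives

$$
6\rho^5[\hat T,\mathbf n\mathbf n^T]=-\gamma[\hat T,RQ_vR^{-1}].
$$

The right side contains only the powers $w^{-2},\dots,w^2$, so it cannot be a nonzero multiple of $\rho^5$. Hence $\hat T$ commutes with every $\mathbf n\mathbf n^T$, and $T_0=\hat T$ is the restriction to the block of a constant matrix $\operatorname{diag}(a,a,b)$.

This matrix is scalar if $d\le2$. If $d=3$, it commutes with $L$ and $\mathcal L$, hence with $Q_r$ and $Q_v$. The block is coupled, so $a=b$. Thus $G^0$ is irreducible.

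#### 3.3.3. Exclusion of Proper Subgroups

A connected irreducible subgroup of $\mathrm{Sp}(V)$ is reductive with center in $\{\pm I\}$, so it is semisimple. Its representation is a tensor product of self-dual irreducible representations of simple algebras, an odd number of which are symplectic.

By the standard tables [20], the self-dual factors of dimension 2, 3, 4, or 6 are the representations of $\mathfrak{sl}_2$ and the standard representations of $\mathfrak{sp}_4$, $\mathfrak{sp}_6$, and $\mathfrak{so}_6$. The symplectic factors of dimension 8 or 12 are those of $\mathfrak{sl}_2$ and the standard representations of $\mathfrak{sp}_8$ and $\mathfrak{sp}_{12}$. The proper irreducible subalgebras are therefore:

1. $\mathfrak{sl}_2$ on $\mathbb C^{4d}$, and $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ on $\mathbb C^4\otimes\mathbb C^3$;
2. $\mathfrak{sl}_2^{\oplus3}$ on $(\mathbb C^2)^{\otimes3}$, and $\mathfrak{sl}_2\oplus\mathfrak{so}_6$ on $\mathbb C^2\otimes\mathbb C^6$;
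3. $\mathfrak{sp}_4\oplus\mathfrak{so}_3$ on $\mathbb C^4\otimes\mathbb C^3$.

If a nilpotent element has largest Jordan blocks of sizes $m_i$ on the factors, its largest block on the product has size $1+\sum(m_i-1)$. So each of $N$ and $N_\infty$ lies in a single simple ideal and has square zero on the corresponding factor. This excludes type 1.

*Type 2.* The element $N$ lies in an ideal $\mathfrak h\cong\mathfrak{sl}_2$. Indeed, a square-zero element of $\mathfrak{so}_6$ has even rank at most 3, so its rank on $V$ is at most 4, whereas $N$ has rank 6 in that case.

The map $T\mapsto\chi_T$ is $G^0$-equivariant and is nonzero on $\mathfrak h$ by Lemma 1(d). It is therefore injective on $\mathfrak h$. Let $\phi\ne0$ be the Wronskian of the images of a basis. Since $G^0$ acts on $\mathfrak h$ with determinant one, it fixes $\phi$. The $G$-conjugates of $\phi$ are the Wronskians of conjugate ideals. For each such ideal:

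- An eigenbasis of $\operatorname{ad}C$ and Eq. (9) show that the Wronskian is $O(\rho^{-9})$, since $\frac32+3+\frac92=9$.
- If the ideal commutes with $N$, Eq. (8) gives $\operatorname{val}_0\ge9$.
- If the ideal contains $N$, complete $N$ to an $\mathfrak{sl}_2$-triple. The semisimple member preserves $V_h$, so $\operatorname{val}_0\ge12+3-3=12$.

The same alternatives hold at $\infty$. Thus $\operatorname{val}_0+\operatorname{val}_\infty$ is at least 18 for every conjugate, and at least 21 for $\phi$. Lemma 3 gives $\phi=0$, a contradiction.

*Type 3.* At a zero of $\rho$, let the $\mathfrak{so}_3$ component of $C$ have eigenvalues $0,\pm c$. If $c\ne0$, the spectrum of $C$ consists of four three-term arithmetic progressions with difference $c$.

For a rendezvous weight this is impossible, because 0 has multiplicity six. For an intercept weight, the spectrum lies on two perpendicular lines and is not contained in either. Each progression lies on one of these lines, and all four are parallel. This is also impossible.

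Hence $C$ commutes with the $G$-invariant ideal $\mathfrak{so}_3$. So do $N$ and $N_\infty$, which lie in $\mathfrak{sp}_4$. By (G2), this ideal is the solution space of a system with only regular singularities and with trivial monodromy at $0$ and $\infty$. At most two singular points remain, so the monodromy group is cyclic. By (G4), $G$ acts on $\mathfrak{so}_3$ through an abelian group, which is false.

Therefore $\mathfrak g=\mathfrak{sp}_{4d}$, and Theorem 1 is proved. ∎

### 3.4. Proof of Theorem 2

Every proper closed subgroup of $\mathrm{Sp}_{4d}$, $d\le3$, has codimension at least $4d-1$. If its identity component is irreducible, this follows from the list in Section 3.3.3. Otherwise that component has a minimal invariant subspace of dimension $k<4d$, which is isotropic or nondegenerate. The stabilizers of such subspaces have codimensions

$$
k(4d-k)-\tfrac12k(k-1)\quad(1\le k\le2d),\qquad k(4d-k)\quad(2\le k\le4d-2),
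$$

respectively. Both are at least $4d-1$.

Take a cascade of order at most $4d-2$, and let $G_i\subset\mathrm{Sp}_{4d}$ be the Galois group of the block over $F_i$. By (G1),

$$
\dim G_{i+1}=\operatorname{trdeg}_{F_{i+1}}F_{i+1}(\Phi)\ \ge\ \dim G_i-(4d-2).
$$

Theorem 1 and induction give $G_i=\mathrm{Sp}_{4d}$ for every $i$. Thus $\Phi$ is a generic point of $\mathrm{Sp}_{4d}$ over the last field $F$.

Eq. (5) defines a rational map from $\mathrm{Sp}_{4d}$ to the symmetric matrices. It is onto already on the subgroup with $\Phi_{11}=\Phi_{22}=I$ and $\Phi_{12}=0$. Hence $P$ is a generic symmetric matrix over $F$, which is the asserted independence.

Conversely, by Section 2.3, a cascade of order $4d-1$ produces the columns of $\Phi$, and Eq. (5) then gives $P$. ∎

**Remark 1.** The symplectic group is transitive on nonzero vectors. The same argument therefore shows that the $4d$ components of any nonzero state-costate trajectory of the block are algebraically independent over $F$.

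**Remark 2.** The one-player problem has $\gamma=\beta^2/r_p$ and is also covered. Since Theorem 2 concerns every symmetric solution, it applies to periodic solutions of the DRE in elliptic orbits.

### 3.5. Limitations

1. Resonant blocks outside hypothesis (ii) are not decided. Singular $Q_r$, singular nonzero $Q_v$, and position-velocity cross weights are not treated.
2. The weights are constant in the variables of [6]. Some restriction of this kind is necessary, since one can choose $P(f)$ freely and define $Q(f)$ by Eq. (3). Weights that are constant in physical time and unscaled position give a different equation.
3. The bound concerns exact solutions. It does not limit the speed or accuracy of approximations.

## 4. Results and Discussion

### 4.1. The Game with a Running Distance Cost

**Corollary.** *Let $Q=\operatorname{diag}(qI_3,0)$ with $q\ge0$. Let $e\ge0$ and $r_p\le r_e$, and let $S$ be any real symmetric matrix. If $e=0$, $q=0$, or $r_p=r_e$, the solution of Eq. (3) with $P(f_f)=S$ can be expressed by quadratures. In every other case its order is exactly 7.*

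*Proof.* If $e=0$, Eq. (4) has constant coefficients. If $q=0$ or $\gamma=0$, it is block triangular, with the TH equations and their adjoint on the diagonal. Variation of parameters then solves it, as in [6].

In the remaining cases both blocks satisfy hypothesis (i) if $e\ne1$, and hypothesis (ii) if $e=1$. The blocks have dimensions 8 and 4, so order 7 suffices.

Suppose that a cascade of order 6 contains $P$. Extend it, by stages of order at most 3, to contain the out-of-plane transition matrix. By Section 3.4, the Galois group of Eq. (4) over the last field is $\mathrm{Sp}_8\times\{1\}$. This group preserves the six-dimensional space of solutions with $\lambda=PX$. The projection of that space to the irreducible eight-dimensional block must be zero. The space then lies in the four-dimensional block, which is impossible. ∎

### 4.2. General Weights in the Three Types of Orbit

Assume $r_p<r_e$, so that $\gamma>0$.

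**Case I: elliptic orbits, $0<e<1$.** For an intercept weight, $\kappa=0$. For a rendezvous weight, $\kappa$ is imaginary and all $c_j$ are real. Resonance never occurs, so Theorem 2 holds for all weights of both kinds.

**Case II: parabolic orbits.** Theorem 2 holds for every rendezvous weight, and for every intercept weight that is scalar on the block. For any other fixed intercept weight, it holds except possibly at resonant values of $\gamma$. Each bounded interval contains only finitely many of these.

**Case III: hyperbolic orbits.** Theorem 2 holds for every intercept weight. For a fixed eccentricity and rendezvous weight, it again holds except possibly at finitely many values of $\gamma$ in each bounded interval.

**Table 2.** Exact orders under the hypotheses of Theorem 1.

| Block | Galois group | Independent entries of $P$ | Order of $P$ |
|---|---|---|---|
| Out-of-plane | $\mathrm{Sp}_4$ | 3 | 3 |
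| In-plane | $\mathrm{Sp}_8$ | 10 | 7 |
| Coupled | $\mathrm{Sp}_{12}$ | 21 | 11 |

### 4.3. Comparison with the Known Analytical Strategy

The six test cases of [6] have $e\in\{0.2,1,1.5\}$, $r_p<r_e$, and $S=\operatorname{diag}(s_rI_3,0)$. Their Riccati matrices are elementary functions of $f$. Adding $q|\xi|^2$ to the integrand, with any $q>0$, raises the order to 7 in all six. The ten in-plane entries of $P$ then satisfy no nontrivial polynomial relation with coefficients built from quadratures and the special functions listed in Section 2.3.

## 5. Conclusion

The analytical solution of Fu, Gong, and Shi does not survive a running distance cost. When the orbit is not circular and the pursuer has the smaller control weight, any positive constant weight on the scaled distance gives a Riccati solution of order exactly 7. For intercept and rendezvous weights satisfying the hypotheses of Theorem 1, the Galois groups are the full symplectic groups, and the exact orders are 3, 7, and 11. Whether the group can be smaller at a resonance remains open.

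## Appendix A. Proof of Lemma 1

Here $O(w^m)$ means valuation at least $m$. We have $D=iw\,d/dw$, $\Gamma\mathbf e_\alpha=2i\alpha\mathbf e_\alpha$, and $1/\rho=2w/e+O(w^2)$. Hence

$$
L(\mathbf e_\alpha w^m)=\big[1-(m+\alpha)^2\big]\mathbf e_\alpha w^m-\frac{3|\alpha|}{e}(\mathbf e_1+\mathbf e_{-1})w^{m+1}+O(w^{m+2}). \tag{A.1}
$$

The coefficient matrix of Eq. (4) is holomorphic at $w=0$, and its value there is block triangular. So $w=0$ is a regular singular point with exponents $\pm n_j$. All solutions have entries in $\mathbb C((w))[\log w]$ of valuation at least $-2$. The monodromy $\exp(2\pi iN)$ is unipotent, so $N\in\mathfrak g$.

Let $U=\ker L$. The known fundamental matrix of the TH equations ([4]; see [6, Section 3.1]) is polynomial over $\mathbb C(w)$ in $\int\rho^{-2}df$. This integral is holomorphic at $w=0$, so $U$ consists of Laurent series. By Eq. (A.1) and a dimension count, $U$ has a basis $\varphi_j=\mathbf e_\alpha w^{n_j}+\cdots$. Also by Eq. (A.1), $L$ is a valuation-preserving bijection on series of valuation at least 3, logarithms included. Denote its inverse there by $L^{-1}$.

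**The basis.** For $\xi\in V$, put $\varpi\xi=\xi-L^{-1}\rho^{-6}\eta$. Then $\varpi\xi\in U$ and $\xi=\varpi\xi+O(w^4)$.

If $\varpi\xi=0$, then $\operatorname{val}_0\xi=\operatorname{val}_0\eta+6$, and $\varphi=\eta+\gamma L^{-1}\mathcal Q\xi\in U$ has the same leading term as $\eta$. Thus both $V/\ker\varpi$ and $\ker\varpi$ inject into $U$. By dimension, both maps are bijective.

Let $h:U\to\ker\varpi$ be the inverse of the second map. The solution $h(\varphi)$ has $\eta=\varphi+O(w^4)$, and

$$
h(\varphi_j)=\frac{(2/e)^6}{1-(6+\varepsilon)^2}\,\mathbf e_\alpha w^{n_j+6}+\cdots. \tag{A.2}
$$

Choose $l_j$ with $\varpi l_j=\varphi_j$, and let $h_j$ be the normalized $h(\varphi_j)$. The map $N$ commutes with all these operations and annihilates $U$. Therefore $\operatorname{im}N\subset\ker\varpi\subset\ker N$.

**The map $N$.** Taking constant terms in Eq. (7) gives

$$
\omega(\xi,h(\psi))=\Omega(\varpi\xi,\psi). \tag{A.3}
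$$

For $\psi,\varphi\in U$, let $b(\psi,\varphi)$ be the constant term of $\psi^T\mathcal Q\varphi$. Suppose that $\varpi\xi=\varphi$ and $N\xi=h(\varphi^\sharp)$. Then

$$
\Omega(\psi,\eta)'=-\gamma\psi^T\mathcal Q\varphi+O(w^2).
$$

On the coefficient of $w^0$, $D$ acts as $iN$. Hence

$$
\Omega(\psi,\varphi^\sharp)=i\gamma\,b(\psi,\varphi). \tag{A.4}
$$

Both $\Omega(\varphi_j,\varphi_k)$ and $b(\varphi_j,\varphi_k)$ vanish when $n_j+n_k>0$. Write $-j=(-\alpha,-\varepsilon)$. When $n_j=n_k=n$,

$$
\Omega(\varphi_{-j},\varphi_k)=2i\varepsilon_k\delta_{jk},\qquad b(\varphi_{-j},\varphi_k)=\bar{\mathbf e}_{\alpha_j}^T(Q_r+n^2Q_v)\mathbf e_{\alpha_k}.
$$

For each $n$, the second matrix is Hermitian positive definite. The dual basis defined by $\Omega(\varphi_j,\varphi^k)=\delta_{jk}$ satisfies

$$
\varphi^k=\tfrac{i\varepsilon_k}{2}\varphi_{-k}+\text{terms of higher valuation}.
$$

By Eq. (A.4), $\varphi^\sharp=i\gamma\sum_jb(\varphi_j,\varphi)\varphi^j$. Positive definiteness shows that $\varphi^\sharp$ has the same valuation as $\varphi$. This proves (a) and (b).

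**The ratios.** Let $\varphi=\mathbf e_1w^{-2}+\cdots\in U$, and let $a$ be its coefficient of $\mathbf e_{-1}w^{-1}$. Eq. (A.1) gives $-3a-3/e=0$, so $a=-1/e$.

Every solution of valuation 4 is a multiple of $(e/2)^6h(\varphi)$ for such a $\varphi$. This series begins with $-\mathbf e_1w^4/24$. Its coefficient $\tilde a$ of $\mathbf e_{-1}w^5$ satisfies

$$
-15\tilde a+\frac1{8e}=-\frac1e .
$$

So $\tilde a=3/(40e)$ and $-24\tilde a=-9/(5e)$, which proves (c).

**The trace.** By Eqs. (A.3) and (A.4), the tensor of $N$ is

$$
i\gamma\sum_{j,k}b(\varphi_j,\varphi_k)\,h(\varphi^j)\otimes h(\varphi^k).
$$

Each nonzero term has valuation $12-n_j-n_k\ge12$. Only the terms with $j=-k$ contribute to the coefficient of $w^{12}$ in $\chi_N$. By Eq. (A.2), this coefficient is

$$
\frac{i\gamma(2/e)^{12}}{4\cdot24\cdot48}\sum_kb(\varphi_{-k},\varphi_k)\ne0.
$$

This proves (d). ∎

## Appendix B. Proof of Lemma 2

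For either kind of weight, a change of variables puts the system in the form

$$
Y'=\Big(\rho^{-\nu}\hat C+\frac{\rho'}{\rho}M+O(1)\Big)Y, \tag{B.1}
$$

where the remainder is a power series in $s^{1/2}$.

For an intercept weight, take

$$
Y=(\rho^{3/4}\xi,\ \rho^{9/4}\xi',\ \rho^{-9/4}\eta,\ \rho^{-3/4}\eta').
$$

Eq. (6) gives $\hat CY=(Y_2,Y_3,Y_4,-\gamma Q_rY_1)$ and $M=\frac14\operatorname{diag}(3I,9I,-9I,-3I)$. The right and left eigenvectors for an eigenvalue $c$ are $(a,ca,c^2a,c^3a)$ and $(c^3b,c^2b,cb,b)$, where $a$ and $b$ lie in the corresponding eigenspace of $Q_r$. Their pairing through $M$ vanishes, since $3+9-9-3=0$.

For a rendezvous weight, take

$$
Y=\big(\xi+Q_v^{-1}\lambda_v,\ \lambda_r,\ \rho^{3/2}(\xi'+Q_v^{-1}\lambda_r),\ \rho^{-3/2}\lambda_v\big).
$$

The costate equations are $\lambda_r'=-Q_r\xi+K\lambda_v$ and $\lambda_v'=-Q_v\xi'-\lambda_r-\Gamma\lambda_v$. With the state equation, they give $\hat CY=(0,0,-\gamma Y_4,-Q_vY_3)$ and $M=\frac32\operatorname{diag}(0,0,I,-I)$. Here $M$ anticommutes with $\hat C$ and vanishes on $\ker\hat C$.

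In both cases $\hat C$ is diagonalizable with eigenvalues $c_j$, and $M$ has zero diagonal blocks with respect to its eigenspaces. So $M=[H,\hat C]$ for a constant matrix $H$. Since $\rho^{\nu-1}\rho'=O(s^{1/2})$, the substitution $Y=(I+\rho^{\nu-1}\rho'H)Z$ turns Eq. (B.1) into

$$
Z'=\big(\rho^{-\nu}\hat C+O(s^{-1/2})\big)Z.
$$

The formal splitting lemma [19] separates the distinct eigenvalues of the leading matrix by a power series transformation, here of the form $I+O(s)$. The resulting blocks are $c\rho^{-\nu}I+O(s^{-1/2})$. After $\exp(c\Theta)$ is factored out, each block is nonsingular in the variable $s^{1/2}$.

There is therefore a basis of solutions $Y\in\exp(c_j\Theta)\,\mathbb C[[s^{1/2}]]^{4d}$. Undoing the scaling and using $\xi''=\rho^{-6}\eta-\Gamma\xi'-K\xi$ gives the stated exponents. Finally, $\exp(tC)$ belongs to the exponential torus for every $t\in\mathbb C$, so $C\in\mathfrak g$ by (G3). ∎

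## Appendix C. An Energy Inequality for Parabolic Orbits

Assume hypothesis (ii), with $Q_r=qI$. On the ray $f=\pi+it$ we have $\rho=-g$, where $g=\cosh t-1$.

Let $\xi$ be a solution that lies in $V_h$ as $t\to\infty$ and decays, with its derivatives, faster than every power of $t$ as $t\to0$. At infinity, $\xi$ and its derivatives are $O(\exp(-4t))$, while $g^6=O(\exp(6t))$. All integrals below, taken over $(0,\infty)$, therefore converge, and all boundary terms vanish. We show that $\xi=0$.

On the ray, $L=L_s+L_a$, where

$$
L_s=-\partial_t^2+\operatorname{diag}(3/g,0,1),\qquad L_a=-i\Gamma\partial_t .
$$

These operators are formally Hermitian and skew-Hermitian, respectively. Pair $L\rho^6L\xi+\gamma q\xi=0$ with $\bar\xi$ and take real parts:

$$
\int g^6\big(|L_s\xi|^2-4|x_t|^2-4|y_t|^2\big)+\gamma q\int|\xi|^2=0. \tag{C.1}
$$

We have $(g^m)_{tt}=m^2g^m+m(2m-1)g^{m-1}$. Expanding $\int|(g^m\phi)_t|^2\ge0$ gives the Hardy inequality

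$$
\int g^{2m}|\phi_t|^2\ge\int\big(m^2g^{2m}+m(2m-1)g^{2m-1}\big)|\phi|^2. \tag{C.2}
$$

With $m=3$ and $\phi=y_t$, it gives $\int g^6|y_{tt}|^2\ge9\int g^6|y_t|^2$.

For $x$, integrate by parts. Then apply Eq. (C.2), first with $m=3$, $\phi=x_t$, and next with $m=5/2$, $\phi=x$:

$$
\begin{aligned}
\int g^6|x_{tt}-3x/g|^2
&=\int \Big(g^6|x_{tt}|^2+6g^5|x_t|^2-(75g^5+126g^4)|x|^2\Big)\\
&\ge\int\Big(9g^6|x_t|^2+21g^5|x_t|^2-(75g^5+126g^4)|x|^2\Big)\\
&\ge9\int g^6|x_t|^2 .
\end{aligned}
$$

The last step uses $21\cdot\frac{25}4>75$ and $21\cdot10>126$. The first integral in Eq. (C.1) is thus nonnegative. Since $\gamma q>0$, we conclude that $\xi=0$. ∎
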